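# Testing Strong Demographic Parity from Decisions Alone: Minimax Rates over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong demographic parity asks that a policy's propensity scores have the same distribution in two groups. We study how well this property, or its $\epsilon$-approximate version, can be tested jointly with a utility floor when the auditor sees $N$ decisions but not the scores. We assume that the scores are $s$-Hölder on $[0,1]^d$ and that the covariate densities are bounded above and below, with known constants. For exact parity, and for all $s>0$ and $d\ge1$, the minimax separation in Wasserstein distance is of order
$$\rho_N=N^{-s/(2s+d)}(\log N)^{-(s+d)/(2s+d)}.$$
This is polynomially slower than the classical rate for testing equality of two smooth functions. For every tolerance $\epsilon$ below a fixed constant, the same rate holds when $s<d$, and it holds up to a factor $(\log\log N)^3$ when $s\ge d$. Learning the score distributions has rate $\rho_N$ when $s<d$, but only $N^{-s/(2s+d)}$ when $s>d$. The method also shows that $\rho_N$ is the minimax rate for estimating the $L^1$ norm of a Hölder function in Gaussian white noise.

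## 1. Introduction

A policy can treat two groups at equal rates while giving their members very different chances of treatment. Strong demographic parity (SDP), introduced by Jiang et al. (2020), rules this out by comparing the whole distributions of the propensity scores. Chen, Tan, Blanchet and Qin (2025) proposed an audit of a relaxed version. Their null hypothesis says that the two score distributions are within Wasserstein distance $\epsilon$ and that expected utility is at least $r$.

Their test is intended for use with estimated propensity scores, but its analysis treats the scores as known functions. An outside auditor of a lender, a court or a hospital usually has only a record of covariates, decisions and outcomes. This paper asks how small a violation such an auditor can detect, by any method.

The answer is not evident even for $\epsilon=0$. In classical nonparametric models, equality of two $s$-smooth functions can be tested at separation $N^{-2s/(4s+d)}$, much faster than either function can be learned. Parity compares only two distributions on the line, which suggests an even easier problem. On the other hand, it allows each score to be an unknown rearrangement of the other. We show that this freedom determines the rate.

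### 1.1. Overview of the Results

All results on propensity scores assume Hölder smoothness and covariate densities bounded above and below on a cube. The densities need not be smooth, and no condition is placed on level sets of the scores. Our contributions are as follows.

1. **Exact parity.** For all $s$ and $d$, the minimax separation is of order $\rho_N$. Testing exact parity therefore has the same polynomial exponent as learning the entire policy.
2. **Approximate parity.** For all $\epsilon$ below a fixed constant, the separation is of order $\rho_N$ if $s<d$. If $s\ge d$, our bounds differ by at most a factor of order $(\log\log N)^3$. The utility floor does not change these rates.
3. **Testing versus learning.** The score distributions can be learned at rate $\rho_N$ when $s<d$. When $s>d$, the logarithmic gain disappears for learning and survives for testing.
4. **The pointwise gap.** For all $s$ and $d$, the mean absolute difference between the two scores has minimax estimation rate $\rho_N$. So does the $L^1$ norm of a Hölder signal in white noise.

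### 1.2. Related Work

Wasserstein projection tests were developed by Blanchet, Kang and Murthy (2019), applied to fairness by Taskesen et al. (2021) and Si et al. (2021), and refined by Lin et al. (2024). They take the audited function as given. Our hypothesis is that of Chen et al. (2025), but we use none of their results. In particular, a lemma in their appendix equates the SDP discrepancy with $\mathbb E|\pi_1(X)-\pi_0(X)|$, whereas only an inequality holds. For uniform $X$, the scores $\pi_1(x)=x_1$ and $\pi_0(x)=1-x_1$ give the values $0$ and $1/2$. We treat the two quantities separately.

The closest statistical work is on the $L^1$ norm in one-dimensional white noise. Over Hölder balls, Lepski, Nemirovski and Spokoiny (1999) proved the upper bound $(N\log N)^{-s/(2s+1)}$ and a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee (2020) showed that this upper bound is sharp over Nikolskii–Besov balls with finite integrability index. We show that it is not sharp over Hölder balls, and we are not aware of an earlier determination of that rate. Polynomial approximation and moment-matching priors come from these papers and from Cai and Low (2011). Estimating a distribution through moments in small windows follows Han, Jiao and Weissman (2018).

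In classical $L^1$ testing, an exact null is polynomially easier than a tolerant one (Ingster and Suslina, 2003; Kania et al., 2025). For SDP that advantage is absent. Faster rates are available for the mass of a single upper contour set, given a nonvanishing gradient and enough smoothness (Chen and Gao, 2025). Munch and Gerds (2026) study the corresponding question for treatment effects.

Two further ideas are borrowed. Our product estimator is a sparse-grid truncation in the sense of Smolyak (1963), related to the truncated higher-order influence functions of Robins et al. (2008). Our lower bound uses a simple averaged form of the near-independence of permutation mixtures studied by Han and Niles-Weed (2024).

### 1.3. Notations

The class $\mathcal H^s(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order $q=\lceil s\rceil-1$ exist and are $(s-q)$-Hölder with constant $L$. We write $\mathcal W_1$ for the 1-Wasserstein distance and $\mathrm{TV}$ for total variation. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters $s,d,L,\kappa,\alpha$ below. We write $a\asymp b$ if $c\le a/b\le C$. The sample size is always assumed large in terms of the same parameters.

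## 2. Problem Setup and Preliminaries

We observe $N$ independent copies of $(X,S,W,Y)$. Here $X\in[0,1]^d$ is a covariate, $S\in\{0,1\}$ a sensitive attribute, $W\in\{0,1\}$ the decision and $Y\in[0,1]$ the realized outcome. The propensity scores
$$\pi_a(x)=\mathbb P(W=1\mid X=x,S=a)$$
are unknown. Fix $s,L>0$, $\kappa\in(0,1/2]$ and an error level $\alpha\in(0,1/2)$.

**Assumption 2.1.** For $a=0,1$, the score $\pi_a$ lies in $\mathcal H^s(L)$, and the measure $\mathbb P(X\in\cdot\,,S=a)$ has a density with values in $[\kappa,1/\kappa]$.

Let $\mathcal M$ be the set of laws satisfying this assumption. Procedures may depend on $s,L,\kappa$.

### 2.1. Utility

The utility of the deployed policy is $U=\mathbb EY$. In potential-outcome notation this is $\mathbb E[Y(W)]$. It is the mean of an observed variable, so testing it requires neither unconfoundedness nor an outcome model.

### 2.2. Approximate Strong Demographic Parity

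Two conventions are in use for the reference laws $Q_0,Q_1$. Chen et al. (2025) take both to be the law of $X$. Jiang et al. (2020) take $Q_a$ to be the law of $X$ given $S=a$. Our results hold under either convention. Set
$$F_a(t)=Q_a(\pi_a\le t),\qquad D=\int_0^1|F_1(t)-F_0(t)|\,dt .$$
Thus $D$ is the $\mathcal W_1$ distance between the score distributions, and $\epsilon$-approximate SDP means $D\le\epsilon$.

### 2.3. Minimax Separation

For $\epsilon\ge0$ and $r\in[0,1]$, consider
$$H_0:\ D\le\epsilon\ \text{ and }\ U\ge r\qquad\text{versus}\qquad H_1(\Delta):\ D\ge\epsilon+\Delta\ \text{ or }\ U\le r-\Delta .$$
Let $\Delta_N(\epsilon,r)$ be the infimum of those $\Delta$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal M$.

An estimator has *accuracy* $a_N$ if its error is at most $a_N$ with probability at least $1-\alpha$, uniformly over the model. We call $a_N$ the *minimax rate* if accuracy $Ca_N$ is attainable and accuracy $ca_N$ is not.

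## 3. Testing Utility-Constrained Fairness with Unknown Scores

### 3.1. The Separation Rate

**Theorem 3.1 (Minimax separation).** *Under Assumption 2.1 there are constants $c,C,\epsilon_0>0$ such that, for all large $N$ and all $r\in[0,1]$:*

*(i) $\Delta_N(\epsilon,r)\ge c\rho_N$ for every $0\le\epsilon\le\epsilon_0$.*

*(ii) $\Delta_N(\epsilon,r)\le C\rho_N$ if $0\le\epsilon\le\rho_N/\log N$.*

*(iii) $\Delta_N(\epsilon,r)\le C\rho_N$ for every $\epsilon\ge0$ if $s<d$.*

*(iv) $\Delta_N(\epsilon,r)\le C\rho_N(\log\log N)^3$ for every $\epsilon\ge0$.*

*The tests in (ii)–(iv) also detect utility shortfalls of size $CN^{-1/2}$. In (iii) and (iv), $D$ itself can be estimated with the stated accuracy.*

The lower bound holds even if the covariate law and the outcome mechanism are known. With known scores, $D$ can be estimated with accuracy $CN^{-1/2}$, so the loss is due entirely to not seeing them. The estimators in (iii) and (iv) do not depend on $(\epsilon,r)$, so the resulting tests are valid simultaneously for all thresholds.

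### 3.2. Learning the Score Distributions

A natural audit first estimates $F_0$ and $F_1$ and then compares them. The next result shows when the first step can be done at the testing rate.

**Theorem 3.2 (A transition at $s=d$).** *Under Assumption 2.1, the minimax rate for the loss $\max_a\|\hat F_a-F_a\|_{L^1[0,1]}$ is $\rho_N$ if $s<d$, and $N^{-s/(2s+d)}$ if $s>d$.*

The threshold comes from a count. At spatial resolution $h$ there are $h^{-d}$ cells and about $h^{-s}$ distinguishable score levels. If $s<d$, most cells share their level with many others, and their noise averages out. If $s>d$, a smooth staircase can put every cell at its own level.

### 3.3. The Pointwise Gap

**Theorem 3.3.** *For all $s>0$ and $d\ge1$, $\rho_N$ is the minimax rate for estimating:*

*(i) $\Gamma=\mathbb E|\pi_1(X)-\pi_0(X)|$ under Assumption 2.1;*

*(ii) $\int|f|$ from the white noise observation $f(x)\,dx+N^{-1/2}dB(x)$ on $[0,1]^d$, over $f\in\mathcal H^s(L)$ with $\|f\|_\infty\le1$.*

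### 3.4. Construction of the Tests

A pilot estimate locates the scores uniformly to within $\delta\asymp(\log N/N)^{s/(2s+d)}$. Approximation by polynomials of degree $K\asymp\log N$ in the residuals should then give error $\delta/K\asymp\rho_N$. There are two obstacles.

The first is to estimate products of $K$ residuals. A single bandwidth fine enough to remove the bias makes the variance of such a product too large. We expand every factor over spatial scales and cap the *sum* of the scale indices. This gives bias $e^{-K}$ with second moment $e^{O(K)}$ (Lemma A.1).

The second is that $D$ is not an integral of a function of the scores: its absolute value is taken after integrating over $x$. For $s<d$ we estimate the distribution functions and then take the absolute value. For exact parity, a weighted quadratic statistic suffices. In general, we approximate the absolute value of a difference of distribution functions directly by a polynomial in local moments, using analytic functions with positive real part (Lemma A.4).

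## 4. Discussion

When the scores are hidden and known only to be Hölder, an audit of strong demographic parity gains only a logarithmic factor over reconstructing the policy. This holds even with zero tolerance. Disclosure of the scores restores the parametric rate, which quantifies the value of such disclosure to an auditor.

We do not know whether the factor $(\log\log N)^3$ can be removed when $s\ge d$ and $\epsilon>\rho_N/\log N$. Theorem 3.2 also leaves open the case $s=d$. Our procedures use the smoothness parameters and were designed to identify rates; we make no claim about their behavior in moderate samples.

## Appendix A. Proofs

### A.1. Preliminary Estimates

Write $z=(x,a)$ and $f(z)=\pi_a(x)$. Let $h$ be the largest power of $1/2$ not exceeding $(\log N/N)^{1/(2s+d)}$. A *cell* is a set $I\times\{a\}$, where $I$ is a dyadic cube of side $h$. Put
$$K=\lfloor c_0\log N\rfloor,\qquad J=\lceil C_0K\rceil .$$
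The constant $C_0$ is chosen in Lemma A.1, and $c_0\le1$ is then chosen small. Constants multiplying $K$ in an exponent never depend on $c_0$.

Split the sample into a fold $0$ of size $\lfloor N/2\rfloor$ and folds $1,\dots,K$ of size $n=\lfloor N/(2\log N)\rfloor$. For $0\le j\le J$, set $h_j=2^{-j}h$. Let $\tilde f_{i,j}$ be the least squares fit of $W$, using fold $i$, by a polynomial of degree less than $s$, computed separately for each group on each dyadic cube of side $h_j$.

We have $nh^d\asymp h^{-2s}$, so $nh_J^d\ge N^{s/(2s+d)}$ for small $c_0$. Express each Gram matrix in a rescaled orthonormal polynomial basis of the unit cube, and divide by the fold size times $h_j^d$. Its expectation has eigenvalues in $[\kappa,1/\kappa]$. By Bernstein's inequality and a union bound, all these matrices have eigenvalues in $[\kappa/2,2/\kappa]$ with probability tending to one.

On that event, each fit with $i\ge1$ reproduces polynomials of degree less than $s$ and uses at most $Cnh_j^d$ weights, each of size at most $C/(nh_j^d)$. Let $\mathbb E'$ denote expectation given all pairs $(X,S)$ and the decisions in fold $0$. Taylor's theorem gives, for $i\ge1$,
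$$|\mathbb E'\tilde f_{i,j}(z)-f(z)|\le Ch^s2^{-js},\qquad \operatorname{Var}'\tilde f_{i,j}(z)\le Ch^{2s}2^{jd}.\tag{1}$$

Let the pilot $\hat f$ be $\tilde f_{0,0}$ clipped to $[0,1]$. Let $\hat Q_a$ be the empirical version of $Q_a$. Let $\nu$ be the measure of total mass $2$ that equals $\hat Q_a$ on $[0,1]^d\times\{a\}$, and put $\tilde F_a(t)=\hat Q_a(\pi_a\le t)$. For a large constant $C_1$ and $\delta=C_1h^s$, with probability tending to one,
$$\|\hat f-f\|_\infty\le\delta,\qquad \max_{\text{cells }E}\nu(E)\le Ch^d,\qquad \|\tilde F_a-F_a\|_1\le\frac{\delta}{\log^2N}.\tag{2}$$
The first bound is Hoeffding's inequality for the $O(h^{-d})$ pilot coefficients, whose variance proxies are at most $Ch^{2s}/\log N$. The second is Bernstein's inequality. The third follows from $\mathbb E\|\tilde F_a-F_a\|_1\le CN^{-1/2}$.

These probabilities tend to one uniformly over $\mathcal M$. We work conditionally on the event where (1) and (2) hold, so the remaining decisions are independent. Note that $\delta/K\asymp\rho_N$. Define the residual $u=(f-\hat f)/\delta$, which takes values in $[-1,1]$.

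### A.2. Useful Lemmas

The *norm* of a polynomial is the sum of the absolute values of its coefficients. A polynomial of degree at most $K$ bounded by $1$ on $[-1,1]$ has norm at most $C^K$, by its Chebyshev expansion. Fix an absolute constant $B$ large enough that all polynomials used below have norm at most $e^{BK}$.

**Lemma A.1 (Products of residuals).** *Let $P$ be a polynomial in $u(z_1),\dots,u(z_q)$ of total degree at most $K$ and norm at most $e^{BK}$. It has an estimator $\hat P$ with*
$$|\mathbb E'\hat P-P|\le e^{-K},\qquad \mathbb E'\hat P^2\le e^{CK}.$$
*Given the conditioning variables, $\hat P$ depends only on decisions in the cells containing $z_1,\dots,z_q$.*

*Proof.* It suffices to treat a product $u(z_1)\cdots u(z_k)$ with $k\le K$, repetitions allowed, and to obtain bias at most $e^{-(B+1)K}$. Set
$$V_{i,0}=\frac{\tilde f_{i,0}(z_i)-\hat f(z_i)}{\delta},\qquad V_{i,j}=\frac{\tilde f_{i,j}(z_i)-\tilde f_{i,j-1}(z_i)}{\delta}\quad(1\le j\le J),$$
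and define
$$\hat P=\sum_{j_1+\dots+j_k\le J}\ \prod_{i=1}^kV_{i,j_i}.$$
Let $a_{i,j}=\mathbb E'V_{i,j}$ for $j\le J$, and let $a_{i,J+1}=u(z_i)-\sum_{j\le J}a_{i,j}$. By (1) and (2), $|a_{i,j}|\le C2^{-js}$ for $0\le j\le J+1$.

The target is the sum of $\prod_ia_{i,j_i}$ over all multi-indices in $\{0,\dots,J+1\}^k$. Since different factors use different folds, $\mathbb E'\hat P$ is the same sum restricted to $\sum j_i\le J$. The omitted terms total at most
$$2^{-sJ/2}\Big(C\sum_{j\ge0}2^{-js/2}\Big)^k\le e^{-(B+1)K}$$
in absolute value, if $C_0$ is large.

By (1), $V_{i,j}$ has conditional $L^2$ norm at most $C2^{jd/2}$. Each retained product therefore has $L^2$ norm at most $C^K2^{dJ/2}$. There are $\binom{J+k}{k}\le2^{J+K}$ such products, which gives the second bound. ∎

We now localize in the threshold $t\in\mathbb R$. Put $\varsigma(x,a)=2a-1$ and
$$v_t=\varsigma\,\frac{f-t}{3\delta},\qquad A_t=\{|\hat f-t|\le2\delta\},\qquad \mu(t)=\nu(A_t),\qquad b(t)=\int_{A_t^c}\varsigma\operatorname{sgn}(\hat f-t)\,d\nu .$$
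Both $\mu$ and $b$ are observed step functions supported in $[-1,2]$, and $\int\mu=8\delta$. On $A_t$ we have $|v_t|\le1$. Off $A_t$ we have $|v_t|\ge1/3$, and $f-t$ has the sign of $\hat f-t$.

When $\mu(t)>0$, let $\nu_t=\nu|_{A_t}/\mu(t)$, and let $\lambda_t$ be the law of $v_t$ under $\nu_t$. Terms carrying a factor $\mu(t)=0$ are read as zero. Then
$$g(t):=\int\operatorname{sgn}(v_t)\,d\nu=b(t)+\mu(t)\int\operatorname{sgn}\,d\lambda_t .$$
For almost every $t$, $g(t)=2(\tilde F_0-\tilde F_1)(t)$. Hence (2) gives
$$\big|\,\|g\|_1-2D\,\big|\le4\delta/K^2.\tag{3}$$

For a law $\lambda$ on $[-1,1]$, write $m_k=\int v^kd\lambda$. A *moment polynomial* is a polynomial $\Phi(\lambda)$ in $m_1,m_2,\dots$. Its *weight* is the largest value of $k_1+\dots+k_q$ among its monomials $m_{k_1}\cdots m_{k_q}$.

**Lemma A.2 (Integrated moment polynomials).** *Let $\Phi_t$ be moment polynomials of weight at most $K$ and norm at most $e^{BK}$, piecewise constant in $t$ and computable from the conditioning variables. For small $c_0$ there are estimators $\hat\Phi_t$ with*
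$$\mathbb E'\Big|\int\mu(t)\{\hat\Phi_t-\Phi_t(\lambda_t)\}\,dt\Big|\le C\delta e^{-K}.$$
*If $s<d$ and the $\Phi_t$ are linear in the moments, the same bound holds with the absolute value inside the integral. This also holds with $\nu$ restricted to one group.*

*Proof.* We have $m_{k_1}\cdots m_{k_q}=\int\prod_{i\le q}v_t(z_i)^{k_i}\,d\nu_t^{\otimes K}$. On $A_t$, $v_t$ is a known affine function of $u$ with norm at most $1$. Lemma A.1 therefore gives an estimator
$$\hat\Phi_t=\int H_t(z_1,\dots,z_K)\,d\nu_t^{\otimes K}$$
with bias at most $e^{-K}$. Here $\mathbb E'H_t^2\le e^{CK}$, and $H_t$ uses only the cells of its arguments. The integrated absolute bias is at most $8\delta e^{-K}$.

For the variance, draw $t$ with density $\mu/(8\delta)$, and then draw $(z_1,\dots,z_K)$ from $\nu_t^{\otimes K}$. Every point belongs to $A_t$ for an interval of $t$ of length exactly $4\delta$. Thus each $z_i$ has marginal law $\nu/2$. By (2), two independent draws of $(t,z_1,\dots,z_K)$ have a cell in common with probability at most $CK^2h^d$. When they have none, the corresponding variables $H$ are conditionally independent. Hence
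$$\operatorname{Var}'\int\mu\hat\Phi_t\,dt\le C\delta^2K^2h^de^{CK}\le\delta^2e^{-2K}$$
for small $c_0$.

In the linear case, $H_t$ has one argument, so
$$\operatorname{Var}'\big(\mu(t)\hat\Phi_t\big)\le e^{CK}\sum_{\text{cells }E}\nu(A_t\cap E)^2\le Ce^{CK}h^d\mu(t).$$
By Cauchy–Schwarz on $[-1,2]$, the integrated standard deviation is at most $Ce^{CK}\sqrt{h^d\delta}\le C\delta e^{CK}h^{(d-s)/2}$. This is at most $\delta e^{-K}$ when $s<d$ and $c_0$ is small. The argument is unchanged for one group. ∎

**Lemma A.3 (A smoothed sign).** *There is an odd nondecreasing polynomial $p$ of degree at most $K/2$, with $p(1)=1$, such that*
$$|p(v)-\operatorname{sgn}v|\le C(1+K|v|)^{-3}\qquad(|v|\le1).$$

*Proof.* Take the largest odd $k\le K/8$, and let $T_k$ be the Chebyshev polynomial. Put $G(v)=(T_k(v)/v)^4$ and $p(v)=\int_0^vG\big/\int_0^1G$. Since $|T_k(v)|=|\sin(k\arcsin v)|$, we have $\int_0^1G\ge ck^3$. Also $\int_v^1G\le v^{-3}$ for $v>0$. These bounds and $|p|\le1$ on $[-1,1]$ prove the claim. ∎

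Composing $p$ with a polynomial approximation of the absolute value would multiply their degrees. The next lemma avoids that loss.

**Lemma A.4 (The absolute value of a signed mass).** *There is $\zeta\asymp(\log K)/K$ with the following property. For every $\beta\in[-1,1]$, some moment polynomial $\Phi^\beta$ of weight at most $K$ and norm at most $C8^K$ satisfies, for every law $\lambda$ on $[-1,1]$,*
$$\Big|\Phi^\beta(\lambda)-\big|\beta+\textstyle\int\operatorname{sgn}\,d\lambda\big|\Big|\le C\log K\displaystyle\int\frac{\zeta}{\sqrt{\zeta^2+v^2}}\,d\lambda(v).$$

*Proof.* Let $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. The principal branch $\sigma(y)=\sqrt{(1+y)/(1-y)}$ is analytic on $\Omega$ and has positive real part. Since $\sigma(y)=(1+y)(1-y^2)^{-1/2}$, its Taylor coefficients $\sigma_k$ lie in $[0,1]$.

For $|\omega|<1$, let $w(\omega)=2\omega/(1-\omega^2)$. With $y=i\omega$ we have $iw=2y/(1+y^2)$. This lies in $\Omega$, because $(y+1/y)/2\notin[-1,1]$ for $0<|y|<1$. Hence $ivw(\omega)\in\Omega$ for all $v\in[-1,1]$. It follows that
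$$\Theta(\omega)=i\beta+\int\sigma\big(ivw(\omega)\big)\,d\lambda(v)$$
is analytic in the unit disk and has positive real part.

Let $\Psi$ be analytic in the right half-plane, with real part equal to the Poisson extension of $iy\mapsto\min(|y|,2)$. Then $0\le\operatorname{Re}\Psi\le2$. For $0<x\le1$,
$$\big|\operatorname{Re}\Psi(x+iy)-\min(|y|,2)\big|\le\int\frac{x\min(|y'|,2)}{\pi(x^2+y'^2)}\,dy'\le Cx\log(e/x).\tag{4}$$
Write $\Psi(\Theta(\omega))=\sum_{l\ge0}a_l\omega^l$. Set $\omega_0=1-2(\log K)/K$ and $\zeta=1/w(\omega_0)$, and define
$$\Phi^\beta(\lambda)=\operatorname{Re}\sum_{l\le K}a_l\omega_0^l .$$

We use Carathéodory's inequality: an analytic function on the unit disk with nonnegative real part has all nonconstant Taylor coefficients bounded in modulus by twice its real part at $0$. It gives $|a_l|\le4$ for $l\ge1$. It also gives $|\psi_l|\le4$ for $l\ge1$, where $\Psi(1+i\beta+y)=\sum\psi_ly^l$.

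*Weight and norm.* Near $\omega=0$,
$$\Psi(\Theta(\omega))=\sum_{l\ge0}\psi_l\Big(\sum_{k\ge1}\sigma_ki^km_kw(\omega)^k\Big)^l .$$
Each $m_k$ comes with a factor $\omega^k$, so $a_l$ is a moment polynomial of weight at most $l$. The series $w$ has nonnegative coefficients, and $\sum_{k\ge1}w(1/8)^k<1/2$. Replacing all coefficients by their absolute values and setting $m_k=1$, $\omega=1/8$, we find that $a_l$ has norm at most $4\cdot8^l$ for $l\ge1$. Finally, $0\le\operatorname{Re}a_0\le2$.

*Error.* Truncation costs at most $4\omega_0^K/(1-\omega_0)\le C/K$. Write $\Theta(\omega_0)=x+iy$. Since $\sigma(iv/\zeta)=(\zeta+iv)/\sqrt{\zeta^2+v^2}$,
$$x=\int\frac{\zeta\,d\lambda}{\sqrt{\zeta^2+v^2}}\in[\zeta/2,1],\qquad |y|\le2,\qquad \Big|y-\beta-\int\operatorname{sgn}\,d\lambda\Big|\le x .$$
The last inequality uses $\sqrt{\zeta^2+v^2}-|v|\le\zeta$. By (4), the total error is at most $Cx\log K$. ∎

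### A.3. Proof of Theorem 3.1: Upper Bounds

The utility component rejects when the sample mean of $Y$ is below $r-(\alpha N)^{-1/2}$. By Chebyshev's inequality, it errs with probability at most $\alpha/4$ when $U\ge r$ or $U\le r-2(\alpha N)^{-1/2}$. The joint test rejects when either component does. It remains to give fairness tests whose error probabilities tend to zero uniformly.

Define
$$g_K(t)=b(t)+\mu(t)\int p\,d\lambda_t .$$
For any nonnegative function $\phi$, Fubini's theorem gives
$$\int\mu(t)\int\phi\,d\lambda_t\,dt\le6\delta\int_{-1}^1\phi(v)\,dv.\tag{5}$$
With Lemma A.3, this yields
$$\|g_K-g\|_1\le C\delta/K.\tag{6}$$

**Part (iii).** Restrict $\nu$ to group $a$. Then $g$ becomes $(2a-1)(1-2\tilde F_a)$ almost everywhere, and (6) still holds. Since $s<d$, Lemma A.2 estimates $g_K$ with expected $L^1$ error at most $C\delta e^{-K}$. By (2) and Markov's inequality, we obtain $\hat F_a$ with $\|\hat F_a-F_a\|_1\le C\rho_N$ with probability tending to one. Set $\hat D=\|\hat F_1-\hat F_0\|_1$ and reject when $\hat D>\epsilon+2C\rho_N$.

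**Part (iv).** Let $\beta_t$ be $b(t)/\mu(t)$ clipped to $[-1,1]$. Then
$$|g(t)|=\big(|b(t)|-\mu(t)\big)_++\mu(t)\Big|\beta_t+\int\operatorname{sgn}\,d\lambda_t\Big|.$$
The first term is observed. Replace the last absolute value by $\Phi^{\beta_t}(\lambda_t)$. By Lemma A.4 and (5), this changes the integral over $t$ by at most
$$C\delta\log K\int_{-1}^1\frac{\zeta\,dv}{\sqrt{\zeta^2+v^2}}\le C\delta\,\frac{\log^3K}{K}.$$
Lemma A.2 estimates the resulting integral with expected error at most $C\delta e^{-K}$. By (3), we obtain $\hat D$ with $|\hat D-D|\le C\rho_N(\log\log N)^3$ with probability tending to one. Reject when $\hat D-\epsilon$ exceeds this bound.

**Part (ii).** Under the null we need more than (6). Extend $p|_{[-1,1]}$ by $\pm1$ to a function $\bar p$ on $\mathbb R$. Since $\bar p$ is odd,
$$\int\bar p(v_t)\,d\nu=\int_{-1}^1g(t+3\delta y)\,\frac{p'(y)}2\,dy .$$
The right side is an average of translates of $g$, so its $L^1$ norm is at most $\|g\|_1$. The left side differs from $g_K(t)$ only through points outside $A_t$, where $|v_t|\ge1/3$. By Lemma A.3 and Fubini's theorem, the difference has $L^1$ norm at most $C\delta/K^3$. Thus
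$$\|g_K\|_1\le\|g\|_1+C\delta/K^3.\tag{7}$$

Define
$$T=\int_{\{\mu>0,\ |b|\le2\mu\}}\frac{g_K^2}{\mu}\,dt+\int_{\{|b|>2\mu\}}|b|\,dt .$$
On the first set, $|g_K|\le3\mu$. On the second, $|b|/2\le|g_K|\le3|b|/2$. Elsewhere $g_K=0$. These facts and Cauchy–Schwarz give
$$T\le3\|g_K\|_1,\qquad \|g_K\|_1\le\sqrt{8\delta T}+\tfrac32T.\tag{8}$$
The second integral in $T$ is observed. The first integrand is $\mu$ times $(b/\mu+\int p\,d\lambda_t)^2$, a moment polynomial of weight at most $K$ and norm at most $C^K$. Lemma A.2 gives $\hat T$ with $\mathbb E'|\hat T-T|\le C\delta e^{-K}$.

If $D\le\rho_N/\log N$, then (3), (7) and (8) give $T\le C_2\delta/K^2$ for a constant $C_2$. If $D\ge C_3\delta/K$ with $C_3$ large, then (3), (6) and (8) give $T\ge3C_2\delta/K^2$. Rejecting when $\hat T>2C_2\delta/K^2$ separates these cases with error probabilities tending to zero. ∎

### A.4. Proof of Theorem 3.1: Lower Bound

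Independent random perturbations of the two scores would violate exact parity. We therefore make one a random permutation of the other. The next lemma shows that this dependence is nearly invisible.

**Lemma A.5.** *Let $\xi_1,\dots,\xi_M$ be i.i.d. on a finite set. Given them, let $Z_j\sim P_{\xi_j}$ independently. Put $\bar P=\mathbb EP_{\xi_1}$, and suppose $\tau=\mathbb E\chi^2(P_{\xi_1}\|\bar P)<1$. Let $\mathcal C$ be the multiset $\{\xi_1,\dots,\xi_M\}$. Then the joint law of $\mathcal C$ and $(Z_1,\dots,Z_M)$ has $\chi^2$-divergence at most $\tau/(1-\tau)$ from the product of their laws.*

*Proof.* For any pair of random variables, one plus this divergence equals the squared Hilbert–Schmidt norm of the conditional expectation operator between their $L^2$ spaces.

Let $\mathcal Te=\mathbb E[e(\xi_1)\mid Z_1]$. Choose an orthonormal eigenbasis $e_0=1,e_1,\dots$ of $\mathcal T^*\mathcal T$, with eigenvalues $\tau_0=1,\tau_1,\dots$. The functions $\mathcal Te_i$ are orthogonal, and $\sum_{i\ge1}\tau_i=\tau$.

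Functions of $\mathcal C$ are exactly the symmetric functions of $(\xi_1,\dots,\xi_M)$. They have an orthonormal basis consisting of the normalized symmetrizations of $e_{i_1}\otimes\dots\otimes e_{i_M}$, for $i_1\le\dots\le i_M$. The image of such a function under $\mathcal T^{\otimes M}$ has squared norm $\prod_j\tau_{i_j}$. The basis elements with exactly $k$ nonzero indices contribute at most $\tau^k$. Summing over $k\ge1$ proves the lemma. ∎

**The scores.** Take $X$ uniform, $S$ an independent fair coin, and $Y\equiv1$. The two conventions for $Q_a$ then agree, and the utility constraint holds. We may replace $N$ by a Poisson$(2N)$ sample size, since any test transfers to that experiment with $o(1)$ additional error.

Let $R=\lceil\log N\rceil$. In this subsection, take $h\asymp(R/N)^{1/(2s+d)}$ with $1/h$ an even integer. Partition $\{x_1\le1/2\}$ into $M\le N$ cubes of side $h$. Fix a smooth $0\le\varphi\le1$, compactly supported in the open unit cube and equal to $1$ on a set of measure at least $3/4$. Let $\varphi_j$ be its rescaled copy on cube $j$. Fix also a smooth $\psi\ge0$ supported in $\{x_1>1/2\}$ with $\int\psi=1$.

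For $\xi,\xi'\in[-1,1]^M$, put
$$\pi_1=\tfrac12+\gamma h^s\sum_j\xi_j\varphi_j,\qquad \pi_0=\tfrac12+\gamma h^s\sum_j\xi'_j\varphi_j-\epsilon\psi .$$
These scores satisfy Assumption 2.1 for all $\epsilon\le\epsilon_0$ if the constants $\gamma$ and $\epsilon_0$ are small.

Suppose $\xi,\xi'\in[0,1]^M$. Thresholds below $1/2$ contribute exactly $\epsilon$ to $D$. Let $G$ be the difference between the empirical survival functions of $\xi$ and $\xi'$, with $G(\infty)=0$. Thresholds above $1/2$ contribute
$$\frac{\gamma h^s}2\int_0^\infty\Big|\int_{[0,1]^d}G\big(y/\varphi(x)\big)\,dx\Big|\,dy\ \ge\ \frac{\gamma h^s}2\Big(\frac34-\frac14\Big)\|G\|_1.\tag{9}$$
The inequality follows by splitting the inner integral according to whether $\varphi=1$. If $\xi'$ is a permutation of $\xi$, then $G=0$ and $D=\epsilon$.

**The priors.** Let $\Lambda_{\rm e}$ and $\Lambda_{\rm o}$ be the laws of $\mathrm{Bin}(R,1/2)/R$, conditioned on the binomial being even and odd. Every polynomial of degree less than $R$ in $R$ fair bits is orthogonal to their parity character. Hence these two laws have equal moments of all orders below $R$.

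Under both priors, $\xi$ is i.i.d. from $\Lambda_{\rm e}$.

- Under the null prior, $\xi'$ is a uniformly random permutation of $\xi$. Thus $D=\epsilon$.
- Under the alternative prior, $\xi'$ is an independent i.i.d. sample from $\Lambda_{\rm o}$. The two supports are at distance $1/R$, so $\|G\|_1\ge1/R$. By (9), $D\ge\epsilon+\gamma h^s/(4R)$.

**Indistinguishability.** Let $P_\theta$ be the law of the data from one group in one cube when the coefficient is $\theta\in[-1,1]$. It is a Poisson process with intensities $N(\frac12\pm\gamma h^s\theta\varphi_j)$ for the two decisions. The Poisson likelihood formula gives
$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_0}=e^{\eta\theta\theta'},\qquad 1+\chi^2(P_\theta\|P_{\theta'})\le e^{2\eta(\theta-\theta')^2},\tag{10}$$
where $\eta=4N\gamma^2h^{2s+d}\int\varphi^2\le C\gamma^2R$.

Suppose two laws on $[-1,1]$ have equal moments of orders below $R$, and let $\bar P,\bar P'$ be the corresponding mixtures of $P_\theta$. Expanding the first exponential in (10), we obtain, for small $\gamma$,
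$$\mathrm{TV}(\bar P,\bar P')^2\le\frac14\Big\|\frac{d\bar P-d\bar P'}{dP_0}\Big\|_{L^2(P_0)}^2\le\sum_{k\ge R}\frac{\eta^k}{k!}\le\sum_{k\ge R}\Big(\frac{e\eta}R\Big)^k\le N^{-4}.\tag{11}$$

Consider an intermediate prior under which $\xi$ and $\xi'$ are independent, both i.i.d. from $\Lambda_{\rm e}$. By (11), its data law is within total variation $MN^{-2}\le1/N$ of the alternative data law.

To compare it with the null, let $\theta,\theta'$ be independent draws from $\Lambda_{\rm e}$. Convexity of $\chi^2$ in its second argument and (10) show that the parameter in Lemma A.5 satisfies
$$\tau\le\mathbb E\big[e^{2\eta(\theta-\theta')^2}-1\big].$$
Each parity conditioning at most doubles probabilities. Hoeffding's inequality therefore gives $\mathbb P\{(\theta-\theta')^2>y\}\le8e^{-Ry}$. Integrating, $\tau\le16\eta/(R-2\eta)\le C\gamma^2$.

Under the null, the two groups' data on $\{x_1\le1/2\}$ are conditionally independent given their common multiset $\mathcal C$. By Lemma A.5 and data processing, their joint law is within total variation $C\gamma$ of the product of its marginals. That product is the intermediate data law. The data on $\{x_1>1/2\}$ are independent of the rest and have the same law under all three priors.

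The null and alternative data laws are thus within total variation $C\gamma+1/N$. Choose $\gamma$ so that $C\gamma<1-2\alpha$. For large $N$, no test then has both errors at most $\alpha$ at separation $\gamma h^s/(4R)\asymp\rho_N$. This proves part (i). ∎

### A.5. Proof of Theorem 3.2

Suppose $s<d$. The upper bound was proved in part (iii) of Section A.3. The lower bound follows from Section A.4, because estimates of both $F_a$ give an estimate of $D$.

Suppose $s>d$. For the upper bound, use the least squares fit on the full sample with cubes of side $h\asymp N^{-1/(2s+d)}$. As in (1), on an event of probability tending to one, its conditional mean absolute error is at most $Ch^s$ at every point. The law of the fitted score under $\hat Q_a$ therefore has $\mathcal W_1$ accuracy $C(h^s+N^{-1/2})$.

For the lower bound, take a power of two $m\asymp N^{1/(2s+d)}$ and put $h=1/m$. For $0\le k<m$ with binary expansion $k=\sum_je_j2^j$, set $n(k)=\sum_je_j2^{dj}$. For $k\ge1$, let $2^{o(k)}$ be the largest power of two dividing $k$. Then
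$$0<n(k)-n(k-1)\le2^{d\,o(k)},\qquad \sum_{k=1}^{m-1}2^{d\,o(k)/s}\le m\sum_{j\ge0}2^{-j(1-d/s)}\le Cm .$$
The last inequality is where $s>d$ is used. For a small constant $c_1$, we can therefore place intervals $I_0,\dots,I_{m-1}$ of length $c_1h$ in order inside $[0,1]$, with a gap of length $c_1h2^{d\,o(k)/s}$ between $I_{k-1}$ and $I_k$.

Let $\phi$ equal $h^sn(k)$ on $I_k$. On each gap, interpolate by a rescaled copy of a fixed smooth step function that is constant near its endpoints. Extend $\phi$ by constants at the ends. Each jump is at most a constant times the $s$-th power of its gap length, so $\phi$ has bounded $s$-Hölder seminorm. Also $0\le\phi\le h^sm^d\le1$.

For $\mathbf k=(k_1,\dots,k_d)$, let $\varphi_{\mathbf k}$ be the copy of $\varphi$ on $I_{k_1}\times\dots\times I_{k_d}$. Use the design of Section A.4, with $\pi_0=1/2$ and
$$\pi_1(x)=\frac12+\gamma\sum_{i=1}^d2^{i-1}\phi(x_i)+\gamma h^s\sum_{\mathbf k}\xi_{\mathbf k}\varphi_{\mathbf k}(x),\qquad \xi\in\{0,1\}^{m^d}.$$
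For small $\gamma$, these scores satisfy Assumption 2.1 and take values in $[1/2,3/4]$.

The integers $\sum_i2^{i-1}n(k_i)$ are distinct, since their binary digits interleave those of $k_1,\dots,k_d$. Hence different bits $\xi_{\mathbf k}$ affect $F_1$ on disjoint intervals of thresholds. The $L^1$ distance between two resulting distribution functions is exactly $\gamma h^s(c_1h)^d\int\varphi$ times the Hamming distance between their bit vectors.

The Varshamov–Gilbert bound supplies $e^{cm^d}$ bit vectors at mutual Hamming distance at least $m^d/8$. Their distribution functions are separated by $c\gamma h^s$. Their sample laws have pairwise Kullback–Leibler divergence at most $CN\gamma^2h^{2s}\le C\gamma^2m^d$. For small $\gamma$, Fano's inequality shows that every estimator has error at least $c\gamma h^s/2$ with probability greater than $1/2$ under one of these laws. ∎

### A.6. Proof of Theorem 3.3

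**Upper bound in (i).** Use Section A.1 with $\hat Q$ the empirical law of all covariates. Put $e(x)=\hat f(x,1)-\hat f(x,0)$ and $y(x)=\{u(x,1)-u(x,0)\}/2\in[-1,1]$. Then $|\pi_1-\pi_0|=|e+2\delta y|$.

For fixed $x$, the function $y\mapsto(|e+2\delta y|-|e|)/(2\delta)$ is 1-Lipschitz and bounded by $1$ on $[-1,1]$. By Jackson's theorem, it is within $C/K$ of a polynomial of degree at most $K$. As a polynomial in $u(x,0)$ and $u(x,1)$, this approximant has norm at most $C^K$. Let $\hat P_x$ be its estimator from Lemma A.1, and set
$$\hat\Gamma=\int\big(|e(x)|+2\delta\hat P_x\big)\,d\hat Q(x).$$
Its conditional bias relative to $\int|\pi_1-\pi_0|\,d\hat Q$ is at most $C\delta/K$. By independence across cubes, its conditional variance is at most $C\delta^2e^{CK}h^d=o(\rho_N^2)$. Replacing $\hat Q$ by the law of $X$ costs $O_{\mathbb P}(N^{-1/2})$.

**Lower bound in (i).** There are two laws on $[-1,1]$ with equal moments of all orders up to $R$ whose first absolute moments differ by at least $c/R$. This is the dual form of Bernstein's theorem on polynomial approximation of $|x|$; see Cai and Low (2011, Lemma 1).

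In the construction of Section A.4, set $\pi_0=1/2$ and draw the $\xi_j$ independently from one of these laws. Then
$$\Gamma=\gamma h^{s+d}\Big(\int\varphi\Big)\sum_j|\xi_j| .$$
Its means under the two priors differ by at least $c\gamma h^s/R\asymp\rho_N$, while its standard deviations are $O(h^{s+d/2})=o(\rho_N)$. By (11), the data laws are within total variation $1/N$. Accuracy $c\rho_N$ is therefore impossible for small $c$.

**Part (ii).** Gaussian randomization splits the observation into independent white noise observations whose precisions are the fold sizes of Section A.1. Their orthogonal projections onto piecewise polynomials satisfy (1) and are independent across cubes. The Gaussian tail bound gives $\|\hat f-f\|_\infty\le\delta$ for the unclipped pilot with probability tending to one. These are the only properties used in Lemma A.1. The upper bound above therefore applies to $|f|=|\hat f+\delta u|$, with Lebesgue measure in place of $\hat Q$.

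For the lower bound, take $f=\gamma h^s\sum_j\xi_j\varphi_j$. The identity in (10) holds with $\eta=N\gamma^2h^{2s+d}\int\varphi^2$. Thus (11) holds, and the same two priors give the result. ∎
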